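\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Po}{Po}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The Optimal Degree for Robust Iterative Opinion Forming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a model of Alon et al.~\cite{Alon2015}, an adversary places experts in a network and chooses their binary opinions, subject to at least a $(1/2+\delta)$-fraction of them being right. The opinions then spread by local majority, either for one round or iteratively. The known degree bounds that guarantee a correct final majority on expanders tend to infinity as the fraction of experts tends to zero. We show that iteration removes this dependence. With high probability, a random regular graph of degree $C\delta^{-2}\ln(1/\delta)$ on $n$ vertices withstands every such placement of between $1$ and $n/2$ experts. For small $\delta$ this is optimal up to a constant factor: every network with this property has average degree $\Omega(\delta^{-2}\ln(1/\delta))$. For random $d$-regular graphs with $d\ge3$ and a sufficiently small constant fraction of experts we also find the exact threshold, which is $\delta=1/(2d-2)$ with iteration and $\delta=1/(2d)$ without it.
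\end{abstract}

\section{Introduction}

Most people judge a new product by what they hear from others, and only a few have tried it themselves. Suppose that these few are mostly right, but that an adversary decides who they are and which of them are misled. Which networks ensure that a poll of the whole population still gives the right answer? The same network has to serve for products that are tried by three people and for products that are tried by a third of the population. In this paper we determine how many connections it needs.

\paragraph{The Model}
We use the strong adversary of Alon, Feldman, Lev and Tennenholtz \cite{Alon2015}. Let $G$ be a graph with vertex set $V$, where $|V|=n$. A \emph{placement} consists of disjoint sets $\E_1,\E_0\subseteq V$, not both empty, of experts who believe the truth and the falsehood, respectively. Write $\E=\E_1\cup\E_0$, $k_i=|\E_i|$, $k=|\E|$ and $\mu=k/n$. For $0<\delta<1/2$ the adversary may choose any \emph{$\delta$-placement}, that is, any placement with
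$$1\le k\le n/2\qquad\text{and}\qquad k_1\ge(1/2+\delta)k.$$
The experts in $\E_1$ carry the label $\sigma_v=+1$, and those in $\E_0$ carry $\sigma_v=-1$. Every vertex $v$ has an independent fair coin $\xi_v\in\{\pm1\}$. In the \emph{non-iterative} model each non-expert adopts the majority label of the experts adjacent to it, and uses its coin if there is no majority. The outcome is the margin $M=\sum_v\sigma_v$, and the truth prevails if $M>0$.

\paragraph{Iterative Dissemination}
In the \emph{iterative} model, also from \cite{Alon2015}, a vertex waits until it has a labeled neighbour. Thus a vertex at distance $t\ge1$ from $\E$ is labeled in round $t$. It takes the majority label of its neighbours at distance $t-1$ and breaks a tie with its coin. Vertices in components without experts also use their coins. For a fixed expert set and fixed coins, all labels are increasing functions of the experts' labels.

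We call a sequence of graphs \emph{uniformly $\delta$-robust} if the minimum of $\Prob(M>0)$ over all $\delta$-placements tends to $1$ as $n\to\infty$. This is the robustness of \cite{Alon2015}, required for all numbers of experts at once. Without iteration it forces minimum degree $\omega(\sqrt n)$, since a lone expert of degree $O(\sqrt n)$ is outvoted by the coins with probability bounded away from zero. The question is whether iteration allows sparse graphs to do better. The number of rounds is then unbounded, and the adversary, who knows the graph, can try to gain a little in each of them.

\paragraph{Related Results}
Alon et al.~\cite{Alon2015} proved that for fixed $\mu$ and $\delta$, Erd\H{o}s--R\'enyi graphs of sufficiently large average degree and sufficiently good expanders are robust. Their spectral condition requires degree of order at least $1/(\mu\delta^2)$. Zehmakan \cite{Zehmakan2021} treated the iterative model and showed that random $d$-regular graphs are robust when $d\ge4/(\mu(1-\mu)\delta^2)$. He also suggested that some regularity and expansion should be necessary. These proofs secure a majority in the first round, which requires $d=\Omega(1/\mu)$. It was conjectured in \cite{Alon2015} that further rounds can never harm the strong adversary. Panagiotou and Reisser \cite{PR2021} disproved this for $\delta>1/6$ with a dense graph on which the second round decides the outcome. Their example is our starting point, as it shows that robustness can be created by the later rounds.

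Antunovi\'c, Dekel, Mossel and Peres \cite{ADMP2017} studied two competing first passage percolation processes on random regular graphs. Their initial sets are random or grown from random centres. They found that a grown set is weakened by the factor $1-2/d$, which reappears in Theorem~\ref{thm:threshold}, and they raised the question of strategically chosen sets. Pra{\l}at and Wormald \cite{PW2019} bounded the growth of the neighbourhoods of arbitrary sets in random regular graphs, up to constant factors, by counting collisions in an exploration. Lemma~\ref{lem:sparse} uses the same standard device. Finally, our main bound resembles the optimal degree of extractors \cite{RT2000}. That lower bound allows a free choice of a test set, whereas here the adversary has to win an actual majority.

\paragraph{Results}
Let $G_{n,d}$ be a uniformly random $d$-regular graph, where $d$ is fixed and $dn$ is even. We write whp for `with probability tending to $1$ as $n\to\infty$'. Our main result is that for small $\delta$ the sparsest uniformly $\delta$-robust networks have $\Theta(\delta^{-2}\ln(1/\delta)\,n)$ edges.

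\begin{theorem}\label{thm:main}
There are absolute constants $c,C,\delta_0>0$ such that the following holds in the iterative model.
\begin{enumerate}
\item[(a)] Let $0<\delta<1/2$ and fix $d\ge C\delta^{-2}\ln(1/\delta)$. Then whp $G_{n,d}$ and the coins are such that $M\ge\delta n$ for all $\delta$-placements simultaneously.
\item[(b)] Let $0<\delta<\delta_0$. In every uniformly $\delta$-robust sequence of graphs, for large $n$, all but at most $C\delta\ln(1/\delta)\,n$ vertices have degree at least $c\,\delta^{-2}\ln(1/\delta)$.
\end{enumerate}
\end{theorem}

By Markov's inequality, (a) shows that $G_{n,d}$ is whp uniformly $\delta$-robust. Part (b) assumes nothing about the structure of the graphs, but it does use that the adversary chooses the number of experts. If this number is known to be a small fraction of $n$ and tends to infinity, then degree about $1/(2\delta)$ suffices, and we can measure the effect of iteration exactly.

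Say that the adversary \emph{loses} with $k$ experts if whp $G_{n,d}$ is such that $\Prob(M>0)=1-o(1)$ for every $\delta$-placement of size $k$. Say that he \emph{wins} if whp some such placement has $\Prob(M<0)=1-o(1)$.

\begin{theorem}\label{thm:threshold}
For all $d\ge3$ and $0<\delta<1/2$ there is $\mu_0>0$ such that the following holds on $G_{n,d}$ with $k=k(n)\le\mu_0n$ experts.
\begin{enumerate}
\item[(a)] If $k\to\infty$, the iterative adversary loses for $\delta>\frac1{2d-2}$ and wins for $\delta<\frac1{2d-2}$.
\item[(b)] If $k/\sqrt n\to\infty$, the non-iterative adversary loses for $\delta>\frac1{2d}$ and wins for $\delta<\frac1{2d}$.
\end{enumerate}
\end{theorem}

For robustness, the idea is to follow the average label on the edges that leave the labeled region. While the region is small, the adversary can lower this average only by making the neighbourhoods of experts collide, and he has only about $k$ collisions available over all these rounds together. Later the region is so large that his choice of placement carries too little entropy to matter.

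For Theorem~\ref{thm:main}(b) we describe four attacks. The first three show that a sparse robust graph has few vertices of very small degree, is nearly regular and has few pairs of vertices with two common neighbours. The fourth uses this structure. It starts from a symmetric random placement, and then adds false experts next to unusually many nearly tied vertices and true experts next to unusually few.

\section{Proof}

We write $N(v)$ for the neighbourhood of $v$, $e(R)$ for the number of edges inside a set $R$, and $\Po(a)$ for a Poisson variable of mean $a$. We set $\sgn0=0$. Both parts of Theorem~\ref{thm:main} use the following estimate for majority votes.

\begin{lemma}\label{lem:sign}
Let $X$ be a bounded integer random variable of mean $a$ with $\Prob(X=j)\ge\Prob(X=-j)$ for all $j>0$. If $\Ex X^3\le a^3+4as^2$ for some $s>0$, then $\Ex\sgn X\ge\frac13\min\{1,a/s\}$.

If $X$ is the sum of $m\ge1$ draws without replacement from a collection of signs with average $\beta\ge0$, then
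$$\Ex\sgn X\ge b(m,\beta):=\max\big\{\beta,\tfrac13\min\{1,\beta\sqrt m\}\big\}.$$
\end{lemma}
\begin{proof}
Let $\pi_j=\Prob(X=j)-\Prob(X=-j)\ge0$ for $j>0$. Then $\sum\pi_j=\Ex\sgn X$, $\sum j\pi_j=a$ and $\sum j^3\pi_j=\Ex X^3$. H\"older's inequality gives $a^3\le(\Ex\sgn X)^2\,\Ex X^3$. Hence $\Ex\sgn X\ge a/\sqrt{a^2+4s^2}$, which implies the first claim.

Now let the collection contain $x$ positive and $y\le x$ negative signs, and let $h=x+y$. We have $\pi_j\ge0$ because $\binom xi\binom y{i'}\ge\binom x{i'}\binom yi$ for $i>i'$. The product of three distinct draws has expectation
$$\frac{\beta^3h^3-(3h-2)\beta h}{h^3-(3h-2)h}\le\beta^3.$$
Thus $\Ex X^3\le m^3\beta^3+3m^2\beta$, and the first claim applies with $a=\beta m$ and $s=\sqrt m$. Moreover, $\sum\pi_j\ge\sum j\pi_j/m=\beta$.
\end{proof}

\subsection{Dissemination on Random Regular Graphs}

In the configuration model every vertex has $d$ half-edges, and these are paired uniformly at random. For fixed $d$, properties that hold whp in this model hold whp in $G_{n,d}$ \cite{Bollobas1980}.

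By Friedman's theorem \cite{Friedman2008}, for $d\ge3$ whp all eigenvalues of the adjacency matrix $A$ of $G_{n,d}$, except the largest one, are at most $2\sqrt{d-1}+o(1)\le\min\{2\sqrt d,\,0.95d\}$ in absolute value. We use three standard consequences. For all $z\in\mathbb R^V$ with average $\bar z$, all $R\subseteq V$, and all $R'\subseteq V\setminus R$ with no edges to $R$,
\begin{gather}
\sum_v\big((Az)_v-d\bar z\big)^2\le4d\sum_vz_v^2,\label{eq:var}\\
|R|\,|R'|\le\frac4d\,(n-|R|)(n-|R'|),\label{eq:vertex}\\
e(R,V\setminus R)\ge\frac{d\,|R|\,(n-|R|)}{20n}.\label{eq:edge}
\end{gather}

Given a placement, let $L_t$ be the set of vertices at distance $t$ from $\E$. Put $R_t=L_0\cup\dots\cup L_t$ and $r_t=|R_t|/n$. Then \eqref{eq:vertex} yields
\begin{equation}\label{eq:growth}
r_{t-1}(1-r_t)\le4r_t/d.
\end{equation}
For $v\in L_t$ let $m_v$ be the number of edges from $v$ to $L_{t-1}$, with $m_v=0$ for experts. The other $d-m_v$ half-edges at $v$ are called \emph{open} and carry the label of $v$. Define
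$$h_t=\sum_{v\in L_t}(d-m_v),\qquad s_t=\sum_{v\in L_t}(d-m_v)\sigma_v,\qquad\beta_t=\frac{s_t}{h_t},\qquad K=6k\ln\frac{en}k,$$
where $\beta_t=0$ if $h_t=0$. We first control a single round.

\begin{lemma}\label{lem:round}
Whp $G_{n,d}$ and the coins have the following property. For every placement, every $t\ge1$ with $\beta_{t-1}\ge0$, and both choices of weights $w_v=1$ and $w_v=1-m_v/d$,
\begin{equation}\label{eq:round}
\sum_{v\in L_t}w_v\sigma_v\ge\sum_{v\in L_t}w_v\,b(m_v,\beta_{t-1})-\sqrt{2K|L_t|}.
\end{equation}
\end{lemma}
\begin{proof}
We work in the configuration model and count votes with the multiplicity of edges. Fix the placement and $t$. Reveal all pairs that contain a half-edge of $R_{t-2}$, where $R_{-1}=\emptyset$, and the coins of $R_{t-1}$. What remains is a uniform pairing of the open half-edges of $L_{t-1}$ and the half-edges outside $R_{t-1}$.

Next reveal which half-edges outside $R_{t-1}$ are paired with open ones, but not their partners. This determines $L_t$ and the numbers $m_v$. By symmetry, the partners are drawn without replacement from the open half-edges of $L_{t-1}$. Let $X_v$ be the sum of the labels received by $v\in L_t$. Then $\sigma_v=\sgn(2X_v+\xi_v)$, and Lemma~\ref{lem:sign} gives $\Ex\sigma_v\ge b(m_v,\beta_{t-1})$.

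Draws without replacement, together with independent coins, are negatively associated, and so are increasing functions of disjoint groups of them \cite{JP1983}. Hence $\Ex\prod_ve^{-xw_v\sigma_v}\le\prod_v\Ex e^{-xw_v\sigma_v}$ for $x\ge0$, and Hoeffding's bound shows that \eqref{eq:round} fails with probability at most $e^{-K}$.

There are $\binom nk2^k\le e^{K/3}$ placements of size $k$, and $K\ge6\ln n$. The union bound over $k$, $t$, the placement and the weights gives a failure probability of at most $2n^2\cdot n^{-4}$.
\end{proof}

The next lemma shows that the losses in \eqref{eq:round} are summable.

\begin{lemma}\label{lem:late}
Assume \eqref{eq:var}--\eqref{eq:edge} and the property in Lemma~\ref{lem:round}. Let $0<\theta<1$. Put $\kappa=1/2$ if $\theta d\ge16$ and $\kappa=\theta/20$ otherwise. For a placement and $\tau\ge0$ let
$$\ell=4\kappa^{-2}\sqrt{2K/|R_{\tau+1}|}.$$
If $\beta_\tau\ge\ell$, then $M\ge(\beta_\tau-2\ell-2\theta)n-2|R_\tau|$.
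\end{lemma}
\begin{proof}
Let $T$ be the first $t>\tau$ with $1-r_t<\theta$. We claim that for $\tau<t<T$,
$$h_t\ge\kappa d|R_t|\qquad\text{and}\qquad|R_t|\ge(1+\kappa)|R_{t-1}|.$$
If $\theta d\ge16$, then \eqref{eq:growth} gives $r_{t-1}\le r_t/4$, and so $h_t\ge d|L_t|-d|L_{t-1}|\ge d|R_t|/2$. Otherwise we apply \eqref{eq:edge} to $h_t\ge e(R_t,V\setminus R_t)$ and to $d|L_t|\ge e(R_{t-1},V\setminus R_{t-1})$. This proves the claim. Since $1-(1+\kappa)^{-1/2}\ge\kappa/3$, we obtain
$$\sum_{t=\tau+1}^T\sqrt{2K/|R_t|}\le\kappa\ell.$$
If $\tau<t<T$ and $\beta_{t-1}\ge0$, then \eqref{eq:round} with $w_v=1-m_v/d$ gives
$$\beta_t\ge\beta_{t-1}-\frac{d\sqrt{2K|L_t|}}{h_t}\ge\beta_{t-1}-\kappa^{-1}\sqrt{2K/|R_t|}.$$
By induction, $\beta_t\ge\beta_\tau-\ell\ge0$ for $\tau\le t<T$. Now sum \eqref{eq:round} with $w_v=1$ over $\tau<t\le T$, and use $\sqrt{2K|L_t|}\le n\sqrt{2K/|R_t|}$. We get
$$M\ge-|R_\tau|+(\beta_\tau-\ell)(n-\theta n-|R_\tau|)-\ell n-\theta n,$$
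which implies the assertion.
\end{proof}

When $\mu$ is tiny, $K$ is much larger than the first layers and \eqref{eq:round} says nothing about them. There we count collisions instead.

\begin{lemma}\label{lem:sparse}
For $0<\varepsilon\le1$ there is $\mu_1(\varepsilon)>0$ such that for every $d\ge3$ whp the following holds in $G_{n,d}$. Let $1\le|S|\le\mu_1n$ and $\tau\ge0$ with $d^{\tau+1}\le(n/|S|)^{\varepsilon/8}$. If $R\supseteq S$ consists of vertices within distance $\tau$ of $S$, then $e(R)-|R\setminus S|\le(1+\varepsilon)|S|$.
\end{lemma}
\begin{proof}
Fix $S$, write $j=|S|$ and $x=n/j$, and take $\tau$ as large as allowed. Pair the half-edges of the vertices within distance $\tau$ of $S$ one at a time, in breadth-first order. This takes at most $Q=jd^{\tau+1}$ steps, and $Q\le n/4$ if $\mu_1$ is small. Call a step a collision if the partner belongs to $S$ or to a vertex reached before. Given the past, this has probability at most $2Qd/(dn-2Q)\le4Q/n$. So the probability that some $S$ of size $j$ has at least $(1+\varepsilon)j$ collisions is at most
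$$(ex)^j\big(4e\,x^{\varepsilon/4-1}\big)^{(1+\varepsilon)j}\le\big(16e^3(j/n)^{\varepsilon/2}\big)^j.$$
If $16e^3\mu_1^{\varepsilon/2}\le1/2$, the sum over $j\le\mu_1n$ is $o(1)$.

After contracting $S$ to one vertex, the number of collisions is the dimension of the cycle space of the exposed graph. The subgraph induced by $R$ shows that this dimension is at least $e(R)-|R\setminus S|$.
\end{proof}

Without collisions, $W_t=s_t/(d-1)^t$ would be constant. We now bound its change.

\begin{lemma}\label{lem:early}
Assume the property in Lemma~\ref{lem:sparse}. Consider a $\delta$-placement with $\mu\le\min\{\mu_1(\varepsilon),d^{-8/\varepsilon}\}$, and let $\tau$ be the largest integer with $d^{\tau+1}\le\mu^{-\varepsilon/8}$.
\begin{enumerate}
\item[(i)] $W_\tau\ge\big((2d-2)\delta-1-2\varepsilon\big)k+Z$, where $Z$ is a function of the coins with $|Z|\le2k$ and $\Ex Z^2\le2k$.
\item[(ii)] $|W_\tau-W_r|\le6k(d-1)^{-r}$ for $0\le r\le\tau$.
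\item[(iii)] $|R_\tau|\le\mu^{7/8}n$. If $|W_\tau|\ge wk$ for some $w>0$, then $|\beta_\tau|\ge w/d$ and
$$2K/|R_{\tau+1}|\le12d^2w^{-1}\mu^{\varepsilon/16}\ln(e/\mu).$$
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v\in L_t$ have $i_v$ positive and $j_v$ negative neighbours in $L_{t-1}$. Every open half-edge of $L_{t-1}$ leads to $L_{t-1}$ or to $L_t$. Therefore
\begin{equation}\label{eq:step}
(d-1)^{t-1}(W_t-W_{t-1})=-\sum_{uu'}(\sigma_u+\sigma_{u'})+\sum_{v\in L_t}\Big(\frac{d-m_v}{d-1}\,\sigma_v-(i_v-j_v)\Big),
\end{equation}
where the first sum is over the edges inside $L_{t-1}$. The term of $v$ vanishes if $m_v=1$, and it is at most $3(m_v-1)$ in absolute value in general. By Lemma~\ref{lem:sparse} with $S=\E$,
\begin{equation}\label{eq:excess}
\sum_{t=1}^\tau\Big(e(L_{t-1})+\sum_{v\in L_t}(m_v-1)\Big)\le2k.
\end{equation}
This proves (ii).

The term of $v$ in \eqref{eq:step} is non-negative if $i_v<j_v$. If $i_v>j_v$, it equals
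$$\frac{d-di_v+(d-2)j_v}{d-1}\ge-2(i_v-1).$$
If $i_v=j_v$, it equals $\xi_v(d-m_v)/(d-1)$. Let $Z$ be the total contribution of these ties to $W_\tau$. By \eqref{eq:excess}, $Z$ is a sum over the at most $2k$ vertices of $R_\tau$ with $m_v\ge2$. Each summand is $\xi_v$ times a coefficient in $[0,1]$ that depends only on coins of earlier layers. Hence $|Z|\le2k$ and $\Ex Z^2\le2k$.

Let $R^+$ be the set of positive vertices in $R_\tau$. Each non-expert in $R^+$ has $i_v\ge1$, so $R^+$ lies within distance $\tau$ of $\E_1$. An edge $uu'$ contributes negatively to \eqref{eq:step} only if both ends are positive. Thus Lemma~\ref{lem:sparse} with $S=\E_1$ gives
$$W_\tau\ge W_0-2\big(e(R^+)-|R^+\setminus\E_1|\big)+Z\ge d(k_1-k_0)-2(1+\varepsilon)k_1+Z.$$
Since $(d-2)k_1-dk_0\ge((2d-2)\delta-1)k$, this proves (i).

For (iii), note that $|R_\tau|\le kd^{\tau+1}$ and $h_\tau\le dk(d-1)^\tau$. Moreover, $(d-1)^\tau\ge d^{\tau/2}\ge\mu^{-\varepsilon/16}/d$ by the choice of $\tau$. Hence $|R_{\tau+1}|\ge|s_\tau|/d\ge wk\mu^{-\varepsilon/16}/d^2$.
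\end{proof}

\subsection{Robustness of Random Regular Graphs}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By choosing $C$ large we make $\delta^2d/\ln d$, and hence also $\delta d$, larger than any given absolute constant. Assume \eqref{eq:var}--\eqref{eq:edge} and the properties in Lemmas~\ref{lem:round} and~\ref{lem:sparse}, the latter with $\varepsilon=1$. Fix a constant $\mu_*\le1/100$ with $12\mu_*\ln(e/\mu_*)\le1/900$. Take any $\delta$-placement, so that $\beta_0\ge2\delta$. We distinguish four cases.

\emph{Case 1: $\mu\ge\mu_*$.} Here the spectral argument of \cite{Alon2015,Zehmakan2021} suffices. Let $z$ equal $\sigma$ on $\E$ and $0$ elsewhere. By \eqref{eq:var}, at most $4dk/(2\delta\mu d)^2\le n/4$ vertices have $(Az)_v\le0$. As $k\le n/2$, we get $M\ge2\delta k+(n-k)-n/2\ge\delta n$.

\emph{Case 2: $1600/d\le\mu<\mu_*$.} Apply \eqref{eq:var} to the indicator vector of $\E$. All but $16n/(\mu d)\le n/100$ vertices have between $\mu d/2$ and $3\mu d/2$ expert neighbours. So at least $0.98n$ vertices $v\in L_1$ satisfy $m_v\le d/2$ and
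$$b(m_v,\beta_0)\ge\alpha:=\max\big\{2\delta,\tfrac13\min\{1,\delta\sqrt{\mu d}\}\big\}.$$
Since $2K/n=12\mu\ln(e/\mu)\le\min\{1/900,\,12\mu\ln d\}$, we have $\sqrt{2Kn}\le\alpha n/10$. Now \eqref{eq:round} gives $\sum_{L_1}\sigma_v\ge0.88\alpha n$ and $\beta_1\ge0$. Applied once more, it gives $\sum_{L_2}\sigma_v\ge-0.1\alpha n$. By \eqref{eq:growth}, at most $5n/d$ vertices lie outside $R_2$. Hence $M\ge0.78\alpha n-5n/d\ge\delta n$.

\emph{Case 3: $d^{-100}\le\mu<1600/d$.} Apply Lemma~\ref{lem:late} with $\tau=0$ and $\theta=\delta/10$, so that $\kappa=1/2$. By \eqref{eq:growth}, $r_1\ge\mu d/(4+\mu d)\ge\mu d/1604$. Therefore $\ell=O(\sqrt{(\ln d)/d})\le\delta/10$, and $M\ge1.6\delta n-2k\ge\delta n$.

\emph{Case 4: $\mu<d^{-100}$.} Take $\tau$ from Lemma~\ref{lem:early} with $\varepsilon=1$. Part (i) gives $W_\tau\ge(2d\delta-6)k\ge1.9\,\delta dk$ for all values of the coins. Part (iii) gives $\beta_\tau\ge1.9\delta$ and $2K/|R_{\tau+1}|=O(d^2\mu^{1/20})=O(d^{-3})$. So $\ell\le\delta/10$ in Lemma~\ref{lem:late} with $\theta=\delta/10$, and $M\ge1.5\delta n-2\mu^{7/8}n\ge\delta n$.
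\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
By Markov's inequality, whp the graph is such that the property in Lemma~\ref{lem:round} holds with probability $1-o(1)$ over the coins. By symmetry, the same is true with all signs reversed.

(a) Let $g=(2d-2)\delta-1\ne0$, $\varepsilon=\min\{1,|g|/8\}$ and $\theta=|g|/(20d)$. Take $\tau$ from Lemma~\ref{lem:early}. Suppose that $|W_\tau|\ge|g|k/2$. For small $\mu_0$, part (iii) gives $|\beta_\tau|\ge10\theta$, $|R_\tau|\le\theta n$ and $\ell\le\theta$. Then Lemma~\ref{lem:late}, or its version with reversed signs, shows that $M$ has the sign of $W_\tau$.

If $g>0$, part (i) and Chebyshev's inequality give $W_\tau\ge gk/2$ with probability at least $1-32/(g^2k)$, for every $\delta$-placement. So the adversary loses.

If $g<0$, fix $r\ge1$ with $6(d-1)^{-r}\le|g|/4$. Let $\E_1$ be a connected set of size $\lceil(1/2+\delta)k\rceil$. At most $(d-2)k_1+2$ edges leave it. Whp the ball of radius $r$ induces a tree around all but $o(n)$ vertices. For small $\mu_0$ we have $\tau\ge r$, and we can greedily choose $\E_0$ among these vertices, at distance more than $2r$ from each other and from $\E_1$. Then
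$$W_r\le(d-2)k_1+2-dk_0=gk+O(d).$$
By part (ii), $W_\tau\le-|g|k/2$ for large $k$. So the adversary wins.

(b) Without iteration the labels are independent, so $M$ has variance at most $n=o(k^2)$. It therefore suffices to estimate $\Ex M$. With $i_v,j_v$ as in Lemma~\ref{lem:early},
\begin{align*}
\Ex M&=k_1-k_0+\sum_{v\in L_1}\sgn(i_v-j_v)\\
&\ge(d+1)(k_1-k_0)-2e(\E_1)-\sum_{v\in L_1}\max\{i_v-1,0\}.
\end{align*}
By Lemma~\ref{lem:sparse} with $S=\E_1$ and $\tau=1$, the subtracted terms total at most $2(1+\varepsilon)k_1$, where $\varepsilon$ is arbitrarily small for small $\mu_0$. Hence $\Ex M\ge(2d\delta-1-2\varepsilon)k$, and the adversary loses if $\delta>1/(2d)$. If $\delta<1/(2d)$, he wins with the placement from (a), for which
$$\Ex M\le(d-1)k_1+2-(d+1)k_0=(2d\delta-1)k+O(d).$$
This completes the proof.
\end{proof}

\subsection{Non-Robustness of Sparse Graphs}

It remains to prove Theorem~\ref{thm:main}(b). The notation introduced for random regular graphs is no longer in force. Fix a uniformly $\delta$-robust sequence of graphs. Throughout, $\delta$ is sufficiently small, $n$ is sufficiently large for this $\delta$ and this sequence, and the constants in $O$, $\Omega$ and $\Theta$ are absolute. The first attack excludes very small degrees.

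\begin{lemma}\label{lem:low}
The number of vertices of degree less than $1/(5\delta)$ is bounded as $n\to\infty$.
\end{lemma}
\begin{proof}
For large $n$ there is no isolated vertex, since making it the only expert would give $\Prob(M>0)=1/2+o(1)$. Suppose that the claim fails, and fix a large $r$. By greedy selection and the sunflower lemma \cite{ER1960}, for infinitely many $n$ there is an independent set $I\cup I'$ with the following properties. The sets $I,I'$ are disjoint and of size $r$. All their vertices have the same degree, which is less than $1/(5\delta)$. Their neighbourhoods pairwise intersect in the same set $Y$.

Let $j=|N(v)\setminus Y|$ for these vertices, and put
$$\E_1=I\cup(N(I)\setminus Y),\qquad\E_0=N(I').$$
As $r$ grows, $k_1/k$ tends to $1/2+1/(4j+2)>1/2+\delta$, so this is a $\delta$-placement. The vertices of $I'$ become negative and influence nobody. Hence the outcome is the same as if they were negative experts.

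Exchanging $I$ and $I'$ gives a second $\delta$-placement, with margin $M'$. It arises from the first by reversing all signs and then making $Y$ negative again. By symmetry and monotonicity, $\Prob(M'>0)\le\Prob(M<0)$. This contradicts robustness.
\end{proof}

Let $\lambda=\ln^2(1/\delta)$. Let $B$ be a set of $\lceil10\delta\sqrt\lambda\,n\rceil$ vertices of smallest degree, and let $D$ be the largest degree in $B$. By Lemma~\ref{lem:low}, $D\ge1/(5\delta)$. So it suffices to prove
\begin{equation}\label{eq:goal}
\delta^2D=\Omega(\ln D).
\end{equation}
We may assume that $\delta^2D<\ln D$. Then $D\le\delta^{-3}$ and $\lambda=\Theta(\ln^2D)$. Set
$$p=\lambda/D\qquad\text{and}\qquad\eta=\delta\sqrt\lambda+D^{-0.6}\le D^{-0.495}.$$
The remaining attacks use $\Theta(pn)$ experts, so that almost all vertices are labeled in the first round. The next lemma says that the adversary can meet his quota of true experts cheaply by putting them into $B$.

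\begin{lemma}\label{lem:place}
Let $\zeta\in\{-1,0,1\}^V$ be a random vector that vanishes on $B$, and let $X_v=\sum_{u\in N(v)}\zeta_u$. Suppose that the numbers $k^\pm$ of entries $\pm1$ have expectation $O(pn)$ and variance $o(n^2)$, and that $\Ex(k^--k^+)\le j$, where $0\le j\le\sqrt\lambda\,n/D$. Suppose also that all but $O(\eta n)$ vertices $v$ satisfy
\begin{equation}\label{eq:smooth}
\max_i\Prob(X_v=i)=O(\lambda^{-1/2})\qquad\text{and}\qquad\Prob\big(\zeta\text{ vanishes on }N(v)\big)=O(\eta).
\end{equation}
Then $\sum_v\Ex\sgn X_v\ge-O(\eta n+jD/\sqrt\lambda)$.
\end{lemma}
\begin{proof}
Fix $J\subseteq B$ of size $\lceil j+C'\delta pn\rceil$, where $C'$ is a large constant. This is possible because $j\le5\delta\sqrt\lambda\,n$. Take the support of $\zeta$, with its signs, as experts, and add $J$ as positive experts. By Chebyshev's inequality this is whp a $\delta$-placement with $O(pn)=O(\eta n)$ experts. Robustness gives $\Ex M\ge-o(n)$.

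Given $\zeta$, a non-expert $v$ with an expert neighbour has expected label $\sgn(X_v+|N(v)\cap J|)$. The expected number of other vertices is $O(\eta n)$. Therefore
$$\sum_v\Ex\sgn\big(X_v+|N(v)\cap J|\big)\ge-O(\eta n).$$
If $v$ satisfies \eqref{eq:smooth}, removing the shift changes its term by $O(|N(v)\cap J|/\sqrt\lambda)$. The total change is $O(\eta n+|J|D/\sqrt\lambda)=O(\eta n+jD/\sqrt\lambda)$.
\end{proof}

The second attack puts additional false experts on vertices of large degree.

\begin{lemma}\label{lem:regular}
There is an absolute constant $\Lambda\ge2$ such that the sets
$$U=\{v\notin B:\deg v<\Lambda D\}\qquad\text{and}\qquad V'=\{v\in U:|N(v)\cap U|\ge D/2\}$$
satisfy $|V\setminus V'|=O(\eta n)$.
\end{lemma}
\begin{proof}
Let $H=\{v:\deg v\ge\Lambda D\}$ and $\varepsilon=(\Lambda\lambda)^{-1/2}$. For $u\notin B$ choose $\zeta_u$ independently with
$$\Prob(\zeta_u=1)=p/4,\qquad\Prob(\zeta_u=-1)=p/4+\varepsilon p\,\mathbf 1_{u\in H}.$$
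At most $4|B|$ vertices have more than $D/4$ neighbours in $B$. Every other vertex outside $B$ satisfies \eqref{eq:smooth}, with constants independent of $\Lambda$. Here we use the Kolmogorov--Rogozin inequality \cite{Rogozin1961}: a sum of independent variables with largest atoms $q_u$ has largest atom $O((\sum_u(1-q_u))^{-1/2})$. So Lemma~\ref{lem:place} applies with $j=\varepsilon p|H|$, for which $jD/\sqrt\lambda=|H|/\sqrt\Lambda$. For large $\Lambda$ it gives
\begin{equation}\label{eq:heavy}
\sum_v\Ex\sgn(-X_v)\le|H|/6+O(\eta n).
\end{equation}

Let $v\notin B$. We may generate $\zeta$ by forcing each $u\in H$ to $-1$ with probability $\varepsilon p$ and drawing all other entries from symmetric unimodal distributions. Then $-X_v$ is a mixture of symmetric unimodal distributions shifted to the right, so $\Prob(-X_v=i)\ge\Prob(-X_v=-i)$ for $i>0$. Its mean is $a=\varepsilon p|N(v)\cap H|$, and its variance is at most $s^2:=p\deg v\ge1$. A summand with mean $x$ and second moment $y\ge x\ge0$ has third cumulant $x-3xy+2x^3\le x$. Hence $\Ex(-X_v)^3\le a^3+4as^2$. As $a/s=|N(v)\cap H|/\sqrt{\Lambda D\deg v}$, Lemma~\ref{lem:sign} yields
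$$\Ex\sgn(-X_v)\ge\frac{\gamma_v}3,\qquad\text{where }\gamma_v:=\frac{|N(v)\cap H|}{\max\{\Lambda D,\deg v\}}\le1.$$
Let $u\in H$. A neighbour of $u$ in $H$ contributes $1/\deg u$ to $\gamma_u$. For a neighbour $v\notin H$, the vertex $u$ contributes $1/(\Lambda D)\ge1/\deg u$ to $\gamma_v$. Thus $\sum_{v\in V}\gamma_v\ge|H|$.

Together with \eqref{eq:heavy} this gives $\sum_v\gamma_v=O(\eta n)$. So $|H|=O(\eta n)$, and only $O(\eta n)$ vertices have more than $D/4$ neighbours in $H$. The claim follows.
\end{proof}

From now on, neighbourhoods, degrees and distances refer to the induced graph $G[U]$. Put $a_v=p\deg v$, so that $\lambda/2\le a_v\le\Lambda\lambda$ for $v\in V'$. It is convenient to allow several signed \emph{tokens} on one vertex. Call a random arrangement of tokens on $U$ \emph{admissible} if
\begin{itemize}
\item on every vertex the expected numbers of positive and negative tokens agree;
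\item the number $T_u$ of tokens on $u$ satisfies $\Ex T_u=O(p)$ and $\Ex[T_u(T_u-1)]=O(D^{-1.8})$;
\item the tokens on any two vertices at distance more than $4$ are independent.
\end{itemize}
To such an arrangement we always add \emph{noise}: every vertex of $U$ independently receives $\Po(p/2)$ tokens of each sign. We now write $X_v$ for the sum of the signs of all tokens on $N(v)$, including the noise.

\begin{lemma}\label{lem:tokens}
Every admissible arrangement satisfies $\sum_{v\in V'}\Ex\sgn X_v\ge-O(\eta n)$.
\end{lemma}
\begin{proof}
Adding the noise preserves admissibility. Let $\zeta_u$ be the sign of the token on $u$ if there is exactly one, and $0$ otherwise. A given $v\in V'$ has a neighbour with several tokens with probability $O(D^{-0.8})$. Otherwise $X_v=\sum_{u\in N(v)}\zeta_u$. Because of the noise, $\zeta$ therefore satisfies \eqref{eq:smooth} at every $v\in V'$. The degrees in $G[U]$ are bounded in terms of $\delta$, so $k^\pm$ have variance $o(n^2)$. Now apply Lemma~\ref{lem:place} with $j=O(D^{-1.8}n)$.
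\end{proof}

Let $d_{vw}=|N(v)\cap N(w)|$. Call distinct vertices $v,w$ \emph{tangled} if $d_{vw}\ge2$. For an ordered edge $(u,v)$ let $t(u,v)$ be the number of neighbours of $v$ that are tangled with $u$. The third attack fills whole neighbourhoods with true experts, which wastes votes on tangled pairs.

\begin{lemma}\label{lem:tangled}
We have $\sum_{(u,v)}t(u,v)\le D^{1.51}n$.
\end{lemma}
\begin{proof}
Let $q=(\Lambda D)^{-2}/2$. Every $w\in U$ is selected $\Po(q)$ times, and each time a positive token is put on every neighbour of $w$. Every $u\in U$ also receives $\Po(q\deg u)$ negative tokens. All these Poisson variables are independent. The arrangement is admissible, since $T_u$ is Poisson with mean $O(1/D)$.

For $v\in V'$ we have $\Ex e^{\mathrm ixX_v}=e^{-\alpha(x)-\mathrm i\varphi(x)}$, where
\begin{align*}
\alpha(x)&=a_v(1-\cos x)+q\sum_w\big(1-\cos(d_{vw}x)+d_{vw}(1-\cos x)\big),\\
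\varphi(x)&=q\sum_w\big(d_{vw}\sin x-\sin(d_{vw}x)\big).
\end{align*}
Since $q\sum_wd_{vw}\le1/2$, we have $\alpha(x)\le a_vx^2/2+2$. For $x\in[0,\pi]$ all terms of $\varphi(x)$ are non-negative and $\varphi(x)\le1$. For an integer $m\ge2$ and $x\in[0,1]$, the subadditivity of $|\sin|$ gives
$$m\sin x-\sin(mx)\ge\lfloor m/2\rfloor(2\sin x-\sin2x)\ge mx^3/6.$$
Every integer $m$ satisfies $\sgn m=\frac1\pi\int_0^\pi\sin(mx)\cot(x/2)\,dx$. Consequently
$$\Ex\sgn X_v=-\frac1\pi\int_0^\pi e^{-\alpha(x)}\sin(\varphi(x))\cot(x/2)\,dx\le-\Omega\big(\lambda^{-3/2}D^{-2}\big)\sum_{w:\,d_{vw}\ge2}d_{vw},$$
where we restricted the non-negative integrand to $x\le\lambda^{-1/2}$. By Lemma~\ref{lem:tokens}, the sums on the right total $O(\eta\lambda^{3/2}D^2n)$ over $v\in V'$. The vertices $v\in U\setminus V'$ add $O(\eta D^2n)$. Finally, $\sum t(u,v)$ is the sum of $d_{vw}$ over all ordered tangled pairs, and $\eta\le D^{-0.495}$.
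\end{proof}

The last attack needs an estimate for bilinear forms. We write $\|Q\|$ and $\|Q\|_F$ for the operator norm and the Frobenius norm of a real matrix.

\begin{lemma}\label{lem:bilinear}
Let $\|Q\|\le1/2$, and let $\chi,\chi'$ be independent vectors of independent fair signs. Then
$$\ln\Ex\exp(\chi^TQ\chi')=\tfrac12\|Q\|_F^2+O\big(\|Q\|^2\|Q\|_F^2\big).$$
\end{lemma}
\begin{proof}
As $\cosh x\le e^{x^2/2}$, replacing $\chi$ and then $\chi'$ by standard Gaussian vectors can only increase the expectation. It then equals $\prod_i(1-s_i^2)^{-1/2}$, where the $s_i$ are the singular values of $Q$. This gives the upper bound.

By Jensen's inequality, the logarithm is at least $\sum_i\Ex\ln\cosh((Q\chi')_i)$. Now use $\ln\cosh x\ge x^2/2-x^4/12$ and $\Ex(Q\chi')_i^4\le3\|Q\|^2\,\Ex(Q\chi')_i^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We construct an admissible arrangement with
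\begin{equation}\label{eq:gain}
\sum_{v\in V'}\Ex\sgn X_v\le-\Omega\big(n\sqrt{\lambda(\ln D)/D}\,\big)+O(\eta n).
\end{equation}
Lemma~\ref{lem:tokens} then gives $\sqrt{\lambda(\ln D)/D}=O(\delta\sqrt\lambda+D^{-0.6})$, which implies \eqref{eq:goal}.

\emph{Good edges.} Call an ordered edge $(u,v)$ \emph{good} if
$$v\in V',\qquad t(u,v)\le D^{0.55},\qquad t(v,u)\le D^{0.55},\qquad\sum_{w\in N(v)}t(w,v)\le D^{1.55}.$$
At least $Dn/3$ ordered edges have $v\in V'$. By Lemma~\ref{lem:tangled}, the other conditions exclude $O(D^{0.96}n)$ of them. So there are at least $Dn/4$ good edges. Every good edge satisfies
\begin{equation}\label{eq:cycles}
\sum_{u'\in N(v)}d_{uu'}\le2\Lambda D+t(u,v)\,t(v,u)=O(D^{1.1}).
\end{equation}
Indeed, the sum counts closed walks $u,v,u',v',u$. If $u'\ne u$ and $v'\ne v$, then $u'$ is tangled with $u$ and $v'$ is tangled with $v$.

\emph{First stage.} Independently, each $w\in U$ joins a set $S_1$ with probability $p$, a set $S_2$ with probability $p$, and neither otherwise. Each $w\in S_1\cup S_2$ receives one token with an independent fair sign $\chi_w$. We write $\Ex_S$ for expectation given $S_1$ and $S_2$. Let $S_i(v)=S_i\cap N(v)$ and $S(v)=S_1(v)\cup S_2(v)$, and put
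$$Y_v=\sum_{w\in S(v)}\chi_w,\qquad\psi_v=\Big(\sum_{w\in S_1(v)}\chi_w\Big)\Big(\sum_{w\in S_2(v)}\chi_w\Big).$$
A negative value of $\psi_v$ indicates that $v$ is close to a tie. For $u\in U$ let $C_u$ be the set of all $v$ such that
\begin{itemize}
\item $(u,v)$ is a good edge and $u\notin S(v)$;
\item $\lambda/4\le|S_i(v)|\le2\Lambda\lambda$ for $i=1,2$;
\item no two vertices of $S(v)\cup\{u\}$ are tangled.
\end{itemize}
By the Chernoff bound and a union bound, a good edge has $v\notin C_u$ with probability at most $2p+e^{-\Omega(\lambda)}+2pD^{0.55}+4p^2D^{1.55}\le1/2$. Hence
\begin{equation}\label{eq:clean}
\Ex\sum_u|C_u|\ge Dn/8.
\end{equation}
The definition has two consequences for $v\in C_u$. First, $S(v)$ is disjoint from $S(v')$ for every other $v'\in N(u)$, since a common element would be tangled with $u$. Second, $v$ is the only common neighbour of any two vertices of $S(v)$.

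\emph{Second stage.} Define $\rho>0$ by $(2\Lambda\lambda\rho)^2=(\ln D)/(100\Lambda D)$, and set
$$f_u^\pm=\prod_{v\in C_u}\frac{e^{\pm\rho\psi_v}}{\Ex_S\,e^{\rho\psi_v}}.$$
Given $S_1$ and $S_2$, the variables $\psi_v$ with $v\in C_u$ are independent and symmetric, so $\Ex_Sf_u^\pm=1$. Given the first stage, every $u\in U$ independently receives $\Po(pf_u^+)$ positive and $\Po(pf_u^-)$ negative tokens.

We can write $\rho\sum_{v\in C_u}\psi_v$ as a bilinear form in the signs on $S_1$ and those on $S_2$. Its matrix $Q_u$ equals $\rho$ on the blocks $S_1(v)\times S_2(v)$ for $v\in C_u$, and $0$ elsewhere. By the first consequence above, these blocks share no row or column. By the second, blocks belonging to different vertices $v$ never share an entry, even for different $u$. Therefore
$$\|Q_u\|^2\le\frac{\ln D}D,\qquad\|Q_u\|_F^2\le\frac{\ln D}{100},\qquad0\le\langle Q_u,Q_{u'}\rangle\le\frac{\ln D}D\,|C_u\cap C_{u'}|.$$
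Apply Lemma~\ref{lem:bilinear} to $Q_u$, $Q_{u'}$ and $Q_u+Q_{u'}$. For either fixed sign and all $u,u'$ we get
$$\Ex_S[f_u^\pm f_{u'}^\pm]=\exp\big(\langle Q_u,Q_{u'}\rangle+O(D^{-1}\ln^2D)\big).$$
Since also $\langle Q_u,Q_{u'}\rangle\le(\ln D)/100$, it follows that
\begin{equation}\label{eq:cov}
\Ex_S(f_u^\pm)^2=O(D^{0.01}),\qquad\Ex_S[f_u^\pm f_{u'}^\pm]-1\le D^{-0.98}\big(1+|C_u\cap C_{u'}|\big).
\end{equation}

The two stages together form an admissible arrangement. Each sign has expected count $2p$ on every vertex, $\Ex[T_u(T_u-1)]=O(p^2D^{0.01})$, and $f_u^\pm$ depends only on the first stage within distance $2$ of $u$.

Let $a_v^\pm=p\sum_{u\in N(v)}f_u^\pm$. By \eqref{eq:cov} and \eqref{eq:cycles},
\begin{equation}\label{eq:second}
\begin{aligned}
\sum_{v\in U}\Ex(a_v^\pm-a_v)^2&\le p^2D^{-0.98}\Big(\sum_{u,u'}d_{uu'}+\sum_{(u,v)\text{ good}}\ \sum_{u'\in N(v)}d_{uu'}\Big)\\
&=O(\lambda^2D^{-0.88}n)=O(\eta n).
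\end{aligned}
\end{equation}

\emph{Linearisation.} Fix $v\in V'$. Given the first stage, $X_v$ is distributed as
$$Y_v+\Po(a_v^++a_v/2)-\Po(a_v^-+a_v/2),$$
with independent Poisson variables. We expand the conditional expectation of $\sgn X_v$ around $a_v^+=a_v^-=a_v$. Let $Z_v$ be the difference of two independent copies of $\Po(3a_v/2)$. For $Y_v=y$, the two partial derivatives at this point are $\Prob(y+Z_v\in\{-1,0\})$ and $-\Prob(y+Z_v\in\{0,1\})$. All second derivatives are bounded by $4$ everywhere.

Reversing all signs $\chi_w$ preserves $a_v^\pm$ and negates $Y_v$. So the constant term has mean zero, and inside the expectation both probabilities may be replaced by their average
$$g_v(y)=\Prob(y+Z_v=0)+\tfrac12\Prob(|y+Z_v|=1)=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm ixy}(1+\cos x)\,e^{-3a_v(1-\cos x)}\,dx.$$
With \eqref{eq:second}, Taylor's formula yields
\begin{equation}\label{eq:linear}
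\sum_{v\in V'}\Ex\sgn X_v=p\sum_{v\in V'}\sum_{u\in N(v)}\Ex\big[(f_u^+-f_u^-)\,g_v(Y_v)\big]+O(\eta n).
\end{equation}

\emph{The gain.} Condition on $S_1$ and $S_2$. If $v\notin C_u$, then $S(v)$ is disjoint from all $S(v')$ with $v'\in C_u$. So $Y_v$ is independent of $f_u^\pm$, and the term of $(u,v)$ in \eqref{eq:linear} vanishes.

If $v\in C_u$, all factors of $f_u^\pm$ except that of $v$ average out. As $|\psi_v|=O(\lambda^2)$, the term equals
$$\frac{\Ex_S[2\sinh(\rho\psi_v)\,g_v(Y_v)]}{\Ex_S\cosh(\rho\psi_v)}=2\rho\,\Ex_S[\psi_v\,g_v(Y_v)]+O(\rho^3\lambda^6).$$
With $m_i=|S_i(v)|=\Theta(\lambda)$, the integral formula for $g_v$ gives
$$\Ex_S[\psi_v\,g_v(Y_v)]=-\frac{m_1m_2}{2\pi}\int_{-\pi}^\pi(\sin x)^2(\cos x)^{m_1+m_2-2}(1+\cos x)\,e^{-3a_v(1-\cos x)}\,dx.$$
The integrand is non-negative for $|x|\le\pi/2$, and it is $\Omega(x^2)$ for $|x|\le\lambda^{-1/2}$. For $|x|>\pi/2$ it is $O(e^{-\lambda})$ in absolute value. So the integral is $\Omega(\lambda^{-3/2})$, and the term of $(u,v)$ is at most $-\Omega(\rho\sqrt\lambda)$.

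By \eqref{eq:clean}, the main term of \eqref{eq:linear} is therefore at most
$$-\Omega\big(p\rho\sqrt\lambda\,Dn\big)=-\Omega\big(n\sqrt{\lambda(\ln D)/D}\,\big).$$
This is \eqref{eq:gain}, and the theorem follows.
\end{proof}

\end{document}
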